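# An $O(\log\log k)$-Approximation Algorithm for the Dual of the Asymmetric $k$-Center Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The packing dual of the $k$-center problem asks for $k$ of $n$ given points such that no point is close to two of them. For symmetric distances, one greedy argument approximates both problems within a factor of 2. For asymmetric distances obeying the triangle inequality, $k$-center has an $O(\log^* k)$-approximation, but the approximability of its dual does not seem to have been studied.

We give a deterministic $O(\log\log k)$-approximation for the dual. This is optimal up to a constant factor, unless 3SAT with $m$ clauses can be solved in randomized time $2^{O(m^{1-\gamma})}$ for some $\gamma>0$. We also show that the dual of Archer's linear program has worst-case integrality gap $\Theta(\log\log n)$. The gap is this large even for $k=2$, so our algorithm uses a stronger relaxation.

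## 1 Introduction

A company wants to store $k$ copies of its records in a town of $n$ buildings. A fire can start in any building, and we know how long it needs to spread from each building to each other one. The *asymmetric $k$-packing problem* asks where to put the copies so as to maximize the time before any one fire can reach two of them. Spreading times obey the triangle inequality, but wind and slope make them asymmetric.

This problem is the dual of $k$-center. If no point is within $R$ of two among some $k+1$ points, then $k$ centers cannot achieve radius $R$. Hochbaum and Shmoys [10] use this certificate for symmetric distances, and their argument gives a 2-approximation for both problems.

For asymmetric distances the covering side is well understood. Panigrahy and Vishwanathan [17] gave an $O(\log^* n)$-approximation. Archer [2] improved it to $O(\log^* k)$ using a set cover LP. Chuzhoy et al. [6] showed that $\log^* n-O(1)$ cannot be beaten unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\log\log n})$. We ask how well the *dual* of Archer's LP can be rounded, and how well its integer program can be approximated.

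We know of no earlier approximation algorithm for this objective with general $k$. For $k=2$ it is, after reversing all distances, the meet-diameter of Kirkpatrick et al. [11]. Kumpulainen, Adriaens and Tatti [13] give a $6k$-approximation for a different objective, the least distance between two chosen points. Packing and domination numbers of digraphs are compared in [3,16], without relaxing the radius. The digraphs of Anbalagan et al. [1] have large girth although every two vertices share an in-neighbor, which already shows that the Hochbaum–Shmoys certificate can be off by an unbounded factor.

The answers to our questions are doubly logarithmic. We approximate the packing problem within $6\lceil\log\log k\rceil+5$. Under the assumption on 3SAT stated above, we rule out a ratio of $c\log\log n$ for every $c<1/5$. Unconditionally, we prove that every digraph has a packing and a cover of no greater size whose radius is $O(\log\log n)$, and that this order is best possible.

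The main tool is an operation that *squares* a fractional packing by moving the weight of each pair of vertices to a common in-neighbor. Either a greedy rule finds a large packing, or repeated squaring makes the total weight grow doubly exponentially. Once the weight is large enough, we either find a violated constraint or build a packing whose size squares at each step.

## 2 Formal Problem Definition and Notation

The input is a set $V$ of $n$ points, an integer $2\le k\le n$, and a function $d:V\times V\to\mathbb R_+\cup\{\infty\}$ with $d(v,v)=0$ and $d(u,w)\le d(u,v)+d(v,w)$. The *separation* of $P\subseteq V$ is
$$\min_{u\ne v\in P}\ \min_{x\in V}\ \max\{d(x,u),d(x,v)\}.$$
We seek $k$ points of maximum separation $R^*$. An $\alpha$-approximation achieves separation at least $R^*/\alpha$. Logarithms are to base 2.

We use the notation of [2]. In a digraph, $\Gamma_i^+(S)$ is the set of vertices reachable from $S$ along at most $i$ edges, and $\Gamma_i^-(S)$ is the set of vertices from which $S$ is so reachable. Both contain $S$, and we omit the subscript 1. A set $C$ *$i$-covers* $U$ if $U\subseteq\Gamma_i^+(C)$. For $z\in\mathbb R_+^V$ we write $z(S)=\sum_{v\in S}z_v$.

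Vertices $u$ and $v$ *$i$-meet* if $\Gamma_i^-(u)\cap\Gamma_i^-(v)\neq\emptyset$. In particular, every vertex meets itself. A set is an *$i$-packing* if no two distinct members $i$-meet, and an *$i$-clique* if every two do. Concatenating paths gives the following fact.

**Observation 1** *If $u'\in\Gamma_a^-(u)$ and $v'\in\Gamma_a^-(v)$ $i$-meet, then $u$ and $v$ $(i+a)$-meet. Hence, if $K$ is an $i$-clique, then $\Gamma_a^+(K)$ is an $(i+a)$-clique.*

Let $G_R$ have an edge $(u,v)$ whenever $d(u,v)\le R$. A set has separation greater than $R$ exactly when it is a 1-packing in $G_R$. By the triangle inequality, a set with separation greater than $rR$ is an $r$-packing in $G_R$.

## 3 Overview of the Algorithm

Put $\lambda=\lceil\log\log k\rceil$ and $L=3\lambda+2$. Our algorithm is built on the decision procedure AKP of Figure 1.

**Theorem 2** *Given a digraph $G$ and $k\geq 2$, AKP runs in polynomial time. It either outputs a 1-packing of size $k$ or correctly reports that $G$ has no $(6\lambda+5)$-packing of size $k$. Consequently, asymmetric $k$-packing has a deterministic $(6\lambda+5)$-approximation.*

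> **AKP**$(G,k)$
>
> 1. $(P_0,U)\leftarrow$ Reduce$(G)$ and $q\leftarrow k-|P_0|$.
> 2. If $q\le0$, output $k$ vertices of $P_0$ and stop.
> 3. If Augment$(G,U,q)$ returns a packing $Q$, output $k$ vertices of $P_0\cup Q$. Otherwise report failure.

**Fig. 1.** The decision procedure.

The division into two phases is borrowed from [17,2], although the phases themselves are different. Reduce gains a factor of 2 in the size of the packing, and Augment spends it. Sections 5 and 4, respectively, prove the following.

**Theorem 3** *In polynomial time, Reduce outputs a 1-packing $P_0$ and a set $U$ such that no vertex of $\Gamma^-_{L-1}(U)$ 1-meets a vertex of $P_0$. If $G$ has a $(2L+1)$-packing of size $k>|P_0|$, then $U$ contains an $L$-packing of size $2(k-|P_0|)$.*

**Theorem 4** *Let $1\le q\le k$. In polynomial time, Augment$(G,U,q)$ either outputs a 1-packing of size at least $q$ inside $\Gamma^-_{L-1}(U)$, or correctly reports that $U$ contains no $L$-packing of size $2q$.*

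*Proof of Theorem 2.* Since $2L+1=6\lambda+5$, the claim about AKP follows from Theorems 3 and 4.

For the approximation, let $0=R_1<R_2<\cdots$ be the finite distances, and run AKP on every $G_{R_i}$. Failure at $R_1$ means $R^*=0$. Success at the largest distance gives infinite separation. In the remaining case AKP succeeds at some $R_i$ and fails at $R_{i+1}$. We then hold a solution with separation at least $R_{i+1}$, while $R^*\le(6\lambda+5)R_{i+1}$. □

Figure 2 shows Archer's LP and its dual. Let $R_{LP}$ be the least $R$ for which their common value in $G_R$, with $U=V$, is below $k$. Then $R^*\le R_{LP}$, and we call $R_{LP}/R^*$ the *integrality gap* of the dual.

$$
\begin{array}{ll}
\min\ y(V) &\qquad \max\ z(U)\\
y(\Gamma^-(v))\ge1\quad(v\in U) &\qquad z(\Gamma^+(x))\le1\quad(x\in V)\\
y\ge0 &\qquad z\ge0,\ \ z=0\text{ outside }U
\end{array}
$$

**Fig. 2.** Fractional covers and fractional packings of a set $U$.

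**Theorem 5** *In any digraph on $n\ge4$ vertices, we can find in polynomial time a 1-packing $P$ and a set $C$ with $|C|\le|P|$ that $(6\lceil\log\log n\rceil+8)$-covers $V$.*

**Theorem 6** *For infinitely many $n$ there are an $n$-vertex digraph and an integer $r>\log\log n-4$ such that every two vertices 1-meet, yet $|\Gamma_r^+(x)|<n/2$ for every vertex $x$.*

Applying Theorem 5 to $G_{R^*}$ bounds the integrality gap by $6\lceil\log\log n\rceil+8$. In the same way, the optimal $k$-center radius is at most this factor times the optimal separation of $k+1$ points.

Conversely, take shortest path distances in Theorem 6, with $k=2$. Then $R^*=1$, while the uniform vector of total weight 2 shows that $R_{LP}>r$. The optimal 1-center radius also exceeds $r$. Thus both gaps are $\Theta(\log\log n)$ in the worst case.

**Theorem 7** *Fix a rational $0<c<1/5$. If asymmetric $k$-packing has a polynomial time $(c\log\log n)$-approximation for large $n$, then 3SAT with $m$ clauses has a bounded-error randomized algorithm running in time $2^{m^{(3+5c)/4+o(1)}}$.*

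**Remarks.** We have $k\le n$ and $(3+5c)/4<1$. So Theorem 7 makes the order of the ratio in Theorem 2 optimal, under the assumption in the abstract. That assumption is the randomized form of Manurangsi's Almost-ETH [15]. We do not use the Exponential Time Hypothesis itself, whose refutation is reported in the revised version of [15]. We have not determined the leading constants: our bounds are $1/5$ and 6 for approximation, and 1 and 6 for the gaps.

## 4 Augment Phase: Repeated Squaring

### 4.1 Motivation and Description of Augment

If few pairs in the support of a fractional packing meet, a greedy rule rounds it well. If many pairs meet, their common in-neighbors carry a heavier fractional packing of smaller radius. We now make this precise.

For each ordered pair $(u,v)$ that 1-meets, including $u=v$, fix a vertex $w(u,v)\in\Gamma^-(u)\cap\Gamma^-(v)$. The *square* of $z\in\mathbb R_+^V$ is the vector $z'$ given by
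$$z'_x=\sum_{(u,v):\,w(u,v)=x}z_uz_v .$$
Put $z^{(0)}=z$ and $z^{(j+1)}=(z^{(j)})'$. This is a weighted digraph analogue of the counting behind Ruzsa's triangle inequality (see [19] for the corresponding sumset question). Part (b) below is the usual greedy proof of Turán's theorem.

**Lemma 8** *Let $z\ne0$ be nonnegative and supported on $U$.*

*(a) The vector $z^{(j)}$ is nonzero and supported on $\Gamma_j^-(U)$. For all $X\subseteq V$ we have $z^{(j)}(X)\le z(\Gamma_j^+(X))^{2^j}$.*

*(b) A polynomial time routine Greedy$(z)$ finds a 1-packing $Q$ in the support of $z$ with $z'(V)\ge z(V)^2/|Q|$.*

*Proof.* The pairs $(u,u)$ make $z'$ nonzero, and $z'$ is supported on $\Gamma^-(U)$. If $w(u,v)\in X$, then $u,v\in\Gamma^+(X)$. Hence $z'(X)\le z(\Gamma^+(X))^2$, and (a) follows by induction.

For (b), begin with the support of $z$. In round $i$, choose a remaining vertex that minimizes the total weight $m_i$ of the remaining vertices it 1-meets. Add it to $Q$ and delete those vertices.

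The vertices deleted in round $i$ have total weight $m_i$, and each of them 1-meets weight at least $m_i$. Therefore $z'(V)\ge\sum_i m_i^2$. Since $\sum_i m_i=z(V)$, Cauchy–Schwarz finishes the proof. □

In particular, if Greedy returns at most $p$ vertices on each of $z^{(0)},\dots,z^{(j-1)}$, then
$$z^{(j)}(V)\ \ge\ p\,\bigl(z(V)/p\bigr)^{2^j}.\tag{1}$$

With the constraints of Figure 2 alone, we might have to keep squaring until the weight exceeds $n$. To stop sooner we use clique constraints. Let
$$\mathcal P=\{z\in\mathbb R_+^V:\ z=0\text{ outside }U,\ \ z(U)=2q,\ \ z(K)\le1\text{ for every }L\text{-clique }K\}.$$
The indicator vector of an $L$-packing of size $2q$ in $U$ belongs to $\mathcal P$.

We do not know how to separate over $\mathcal P$. Instead we follow the round-or-cut method of Carr et al. [4]. The routine Separate in Figure 3 produces either a violated constraint or the packing we want. Augment is the ellipsoid method with Separate as its oracle.

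> **Separate**$(z)$
>
> 1. $a\leftarrow2\lambda+1$. If Greedy$(z^{(j)})$ has at least $q$ vertices for some $0\le j<a+\lambda$, return it.
> 2. $\delta\leftarrow1/z^{(a)}(V)$ and $\mu\leftarrow\delta z^{(a)}$.
> 3. Call Product$(V,\lambda)$. If it returns a packing, return that packing. If it halts with a clique $K$, return the clique $\Gamma_a^+(K)$.
>
> **Product**$(W,j)$
>
> 1. Remove from $W$ all vertices of $\mu^{(j)}$-weight zero.
> 2. If $j=0$, return two vertices of $W$ that do not $(\lambda+1)$-meet. If there are none, halt the whole recursion with $K=W$.
> 3. For each $u$, set $W_u\leftarrow\{v: v\text{ 1-meets }u\text{ and }w(u,v)\in W\}$.
> 4. $X\leftarrow\{u:\mu^{(j-1)}(W_u)>2^{j-1}\delta\}$.
> 5. $P\leftarrow$ Product$(X,j-1)$. For each $u\in P$, set $P_u\leftarrow$ Product$(W_u,j-1)$.
> 6. Return $\{w(u,v):u\in P,\ v\in P_u\}$.

**Fig. 3.** The oracle used by Augment.

### 4.2 Analysis of Augment

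Put $s=2^\lambda$, so that $k\le2^s<k^2$. Theorem 4 rests on the following lemma.

**Lemma 9** *Let $z\geq 0$ be rational and supported on $U$, with $z(U)=2q$. In polynomial time, Separate$(z)$ returns either a 1-packing of size at least $q$ in $\Gamma^-_{L-1}(U)$ or an $L$-clique of $z$-weight greater than 1.*

We first analyze Product.

**Claim 10** *Let $0\le j\le\lambda$ and $\mu^{(j)}(W)>2^j\delta$. Then Product$(W,j)$ either halts with a $(\lambda+1)$-clique $K$ satisfying $\mu(K)>\delta$, or returns a $(\lambda+1-j)$-packing of $2^{2^j}$ vertices of $W$, all in the support of $\mu^{(j)}$.*

*Proof.* The case $j=0$ is immediate. For $j\ge1$, write $\nu=\mu^{(j-1)}$ and $\theta=2^{j-1}\delta$. Since $\mu(V)=1$, Lemma 8(a) gives $\nu(V)\le1$. Therefore
$$2\theta<\mu^{(j)}(W)=\sum_u\nu_u\,\nu(W_u)\le\nu(X)+\theta .$$
So $\nu(X)>\theta$, and induction applies to $X$. It also applies to $W_u$ for each $u\in P\subseteq X$.

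Suppose that no call halts with a clique. Then $P$ and all the $P_u$ are $(\lambda+2-j)$-packings of size $2^{2^{j-1}}$. Each returned vertex $w(u,v)$ lies in $W$ and has $\mu^{(j)}$-weight at least $\nu_u\nu_v>0$.

If $w(u,v)$ and $w(\bar u,\bar v)$ $(\lambda+1-j)$-meet, then $u$ and $\bar u$ $(\lambda+2-j)$-meet by Observation 1, so $u=\bar u$. Now $v$ and $\bar v$ both lie in $P_u$, and the same argument gives $v=\bar v$. Thus the $2^{2^j}$ pairs yield distinct vertices, and these form the required packing. □

*Proof of Lemma 9.* Note that $a+\lambda=L-1$. By Lemma 8(a), all the vectors we compute are supported on $\Gamma^-_{L-1}(U)$. So a packing returned in step 1 is as required.

If we reach step 2, then (1) with $p=q$ gives
$$1/\delta\ \ge\ q\,2^{2^a}\ \ge\ 2^{2s^2}.$$
Now apply (1) to $z^{(a)}$, and use $\mu^{(\lambda)}=\delta^{s}z^{(a+\lambda)}$. As $q\le2^s$, we obtain
$$\mu^{(\lambda)}(V)\ \ge\ q^{1-s}\ \ge\ 2^{-s^2}\ >\ s\,2^{-2s^2}\ \ge\ 2^\lambda\delta .$$
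Hence Claim 10 applies to Product$(V,\lambda)$.

If that call returns a packing, it is a 1-packing of size $2^s\ge q$. Otherwise we have a $(\lambda+1)$-clique $K$ with $z^{(a)}(K)>1$. Then $z(\Gamma_a^+(K))>1$ by Lemma 8(a), and $\Gamma_a^+(K)$ is an $L$-clique by Observation 1.

The recursion has depth $\lambda$ and at most $\prod_{i<\lambda}(1+2^{2^i})=2^s-1<k^2$ leaves. The entries of $z^{(j)}$ are polynomials in $z$ of degree $2^j\le2s^3=O(\log^3k)$, with coefficients summing to at most $n^{2^j}$. So all numbers have polynomial length, and the running time is polynomial. □

*Proof of Theorem 4.* Given a separation oracle for a polytope whose defining inequalities have polynomial encoding length, the ellipsoid method finds a point of the polytope or proves it empty, in oracle-polynomial time [9, Chapter 6]. Run it on $\mathcal P$.

At a query $z$, first check the constraints other than the clique constraints. If they hold, call Separate. A clique is a valid answer to the query, and a packing lets us stop.

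If the method ends with a point of $\mathcal P$, Separate must return a packing on that point. If it proves $\mathcal P$ empty, then $U$ contains no $L$-packing of size $2q$. □

## 5 Reduce Phase

Call $x$ *safe* if $\Gamma^-(x)$ is an $L$-clique. Safe vertices play the role of the center capturing vertices of [17]. Reduce greedily selects a maximal 1-packing $P_0$ of safe vertices, and sets
$$B=\Gamma^-(P_0),\qquad A=V\setminus\Gamma^+_{L+1}(B),\qquad U=\Gamma^-(A).$$

*Proof of Theorem 3.* If $v\in\Gamma^-_{L-1}(U)$, then $\Gamma^-(v)\subseteq\Gamma^-_{L+1}(A)$. This set is disjoint from $B$, so $v$ 1-meets no vertex of $P_0$.

Let $Z$ be a $(2L+1)$-packing of size $k$. For $x\in P_0$, the set $\Gamma^+_{L+1}(\Gamma^-(x))$ is a $(2L+1)$-clique by Observation 1, so it contains at most one vertex of $Z$. Hence $|Z\cap A|\ge k-|P_0|$.

By the maximality of $P_0$, no vertex of $A$ is safe. For each $v\in Z\cap A$, choose two vertices of $\Gamma^-(v)\subseteq U$ that do not $L$-meet. Vertices chosen for different members of $Z$ do not $L$-meet either, since $Z$ is an $(L+1)$-packing. Together they form an $L$-packing of size at least $2(k-|P_0|)$. □

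## 6 Packing versus Covering

### 6.1 The Upper Bound

We need one more operation. To *$i$-merge* a set $S$, take a maximal matching among the pairs of $S$ that $i$-meet, and replace each matched pair by a vertex that $i$-covers both. The unmatched vertices form an $i$-packing $T$. The resulting set $S'\subseteq\Gamma_i^-(S)$ $i$-covers $S$, and
$$|S'|\le\tfrac12\bigl(|S|+|T|\bigr).\tag{2}$$
Merging alone, starting from $V$, would prove Theorem 5 with radius $O(\log n)$. Squaring gives us a much better starting set. Put $h=\lceil\log\log n\rceil$ and $H=2h+2$.

**Lemma 11** *For any nonempty $U\subseteq V$, we can find in polynomial time sets $Q,S\subseteq\Gamma_H^-(U)$ such that $Q$ is a 1-packing, $S$ $H$-covers $U$, and $|S|\le\frac32|Q|$.*

*Proof.* Solve the programs of Figure 2 with $\Gamma_h^\pm$ in place of $\Gamma^\pm$. Let $\tau$ be their value and $z$ an optimal fractional packing. Let $p$ be the largest size of Greedy$(z^{(j)})$ over $j<h$.

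By Lemma 8(a), every entry of $z^{(h)}$ is at most 1. So (1) gives $(\tau/p)^{2^h}\le n\le2^{2^h}$, that is, $\tau\le2p$.

The greedy set cover algorithm uses at most $1+\ln n$ times the fractional optimum [14]. It therefore finds a set $S_0\subseteq\Gamma_h^-(U)$ that $h$-covers $U$, with $|S_0|\le2(1+\ln n)p$.

Now 1-merge $h+2$ times, starting from $S_0$, and call the result $S$. It lies in $\Gamma_H^-(U)$ and $H$-covers $U$. Let $Q$ be the largest 1-packing encountered, either from Greedy or as an unmatched set. Then $|Q|\ge p$, and iterating (2) gives
$$|S|-|Q|\le\frac{|S_0|-|Q|}{2^{h+2}}\le\frac{1+2\ln n}{4\log n}\,|Q|\le\frac{|Q|}2 .$$
The last step uses $n\ge4$. □

*Proof of Theorem 5.* Apply Lemma 11 to $\Gamma^-(x)$ for each vertex $x$, and call $x$ *simple* if the packing obtained has size 1. If $x$ is simple, then a single vertex $c(x)$ $H$-covers $\Gamma^-(x)$. If it is not, then $\Gamma^-_{H+1}(x)$ contains two vertices that do not 1-meet.

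Take a maximal 1-packing $P_0$ of simple vertices, and put
$$B=\Gamma^-(P_0),\qquad A=V\setminus\Gamma^+_{2H+2}(B).$$
The set $C_0=\{c(x):x\in P_0\}$ $(3H+2)$-covers $V\setminus A$. Since $3H+2=6h+8$, we are done if $A$ is empty.

Otherwise, note that no vertex of $\Gamma^-_{2H+1}(A)$ 1-meets a vertex of $P_0$. By maximality, none of them is simple. Apply Lemma 11 to $A$ to obtain $Q$ and $S$. Then $(H+2)$-merge $S$ once, obtaining $S'$ and the unmatched set $T$. The set $S'$ $(2H+2)$-covers $A$.

No vertex of $T\subseteq\Gamma_H^-(A)$ is simple. Replace each $x\in T$ by two vertices of $\Gamma^-_{H+1}(x)$ that do not 1-meet. Since $T$ is an $(H+2)$-packing, this gives a 1-packing $Q'\subseteq\Gamma^-_{2H+1}(A)$ of size $2|T|$. Let $Q^*$ be the larger of $Q$ and $Q'$. By (2),
$$|S'|\le\tfrac12\left(\tfrac32|Q|+\tfrac12|Q'|\right)\le|Q^*|.$$
Thus $P=P_0\cup Q^*$ and $C=C_0\cup S'$ have the required properties. □

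### 6.2 The Lower Bound

*Proof of Theorem 6.* Fix $r\ge1$ and let $M=2^{r+2}$. A vertex $v$ is a sequence $(X_0(v),\dots,X_r(v))$ of subsets of $\{1,\dots,M\}$ with $|X_j(v)|=2^j$. There is an edge from $x$ to $v$ if $X_j(v)\subseteq X_{j+1}(x)$ for all $j<r$.

Any two vertices $u,v$ 1-meet, since we can choose $x$ with $X_{j+1}(x)\supseteq X_j(u)\cup X_j(v)$ for all $j<r$.

If a path of $j\le r$ edges leads from $x$ to $v$, then $X_0(v)\subseteq X_j(x)$. The sets $X_j(x)$ contain fewer than $2^{r+1}=M/2$ elements altogether. Each singleton occurs as $X_0(v)$ for exactly $n/M$ vertices $v$. Hence $|\Gamma_r^+(x)|<n/2$.

Finally, $\binom M{2^j}\le(eM/2^j)^{2^j}$ gives
$$\log n\le\sum_{j=0}^r2^j\,(r-j+3.5)<9\cdot2^r,$$
so $r>\log\log n-4$. □

## 7 Hardness of Approximation

### 7.1 A Layered Digraph

As in [6], our hard instances consist of layers below a single root. Their analysis uses sunflowers, in the spirit of Razborov's monotone circuit lower bound [18]. We need two classical facts.

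- Any family of more than $\sigma!(b-1)^\sigma$ sets of size $\sigma$ contains $b$ sets whose pairwise intersections all equal one *core* [8]. The parts outside the core are called *petals*.
- A graph on $v$ vertices with no $K_{t,t}$ subgraph has at most $v^{2-1/t}+tv$ edges [12].

Given an undirected graph $F$ and $r\ge1$, define a digraph $G(F,r)$ as follows. For $0\le j\le r$, layer $j$ has one vertex for each nonempty independent set of $F$ of size at most $2^j$. A set in layer $j+1$ has an edge to each of its subsets in layer $j$. A root has an edge to every vertex of layer $r$. In this section $s=2^r$.

**Lemma 12** *If $F$ has a clique of size $k$, then $G(F,r)$ has an $r$-packing of size $k$. If $F$ has no $K_{t,t}$ subgraph, then every 1-packing of $G(F,r)$ has size $2^{O(st\log s)}$.*

*Proof.* For the first claim, take the singletons of the clique in layer 0. The root is $r+1$ steps away from them. Any other vertex reaching two of them would be an independent set containing an edge.

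For the second claim, let $b=(8s^2)^t$. Suppose that a 1-packing contains more than $(sb)^s$ sets of the same size from one layer $j<r$. Then $b$ of them form a sunflower. Its petals have at most $bs$ vertices in total, so they span at most
$$(bs)^{2-1/t}+tbs\le b^2/8+b^2/8<\binom b2$$
edges of $F$. Hence some two petals have no edge between them.

The union of the two corresponding sets is independent and has size at most $2^{j+1}$. It is a common in-neighbor in layer $j+1$, a contradiction. Since a 1-packing contains at most one vertex of layer $r$, its size is at most $2+rs(sb)^s=2^{O(st\log s)}$. □

### 7.2 The Reduction

We use two published results.

First, Dinur's PCP theorem [7], in the form stated in [15], gives constants $\varepsilon,\Delta>0$ and a polynomial time reduction with the following properties. It maps a 3SAT formula with $m$ clauses to one with $m\cdot\mathrm{polylog}\,m$ clauses, in which each variable occurs in at most $\Delta$ clauses. Satisfiable formulas remain satisfiable. Unsatisfiable ones become formulas of *value* at most $1-\varepsilon$, meaning that no assignment satisfies a larger fraction of the clauses.

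The second result is Lemma 9 and equation (1) of the revised arXiv version of [15].

**Theorem 13 (Manurangsi)** *There is $\beta=\beta(\varepsilon,\Delta)\in(0,1]$ with the following property. Let $\phi$ be a 3SAT formula with $N$ variables, each in at most $\Delta$ clauses, and let $N^{3/4}/\beta\le\ell\le N/2$. There is a graph on the $2^\ell\binom N\ell$ assignments to $\ell$ variables, with adjacency decidable in polynomial time, such that:*

- *if $\phi$ is satisfiable, the graph has a clique of size $\binom N\ell$;*
- *if $\phi$ has value at most $1-\varepsilon$, then for every $t$ the graph has at most $2^{4N}\bigl(2^{-\beta\ell^2/N}\binom N\ell\bigr)^{2t}$ copies of $K_{t,t}$.*

*Proof of Theorem 7.* Apply Dinur's reduction, obtaining a formula $\phi$ with $N\le m\cdot\mathrm{polylog}\,m$ variables. We may assume that $N$ is large. Set
$$r=\lceil c\log N\rceil,\quad \ell=\lceil N^{(3+c)/4}\log N\rceil,\quad \kappa=\frac{\beta\ell^2}{2N},\quad k=2^{\lfloor\kappa\rfloor-1},\quad t=\lceil3N/\kappa\rceil .$$
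We subsample the graph of Theorem 13, as in [5]. Keep each vertex independently with probability $2k/\binom N\ell$. This is at most 1 because $\binom N\ell\ge2^\ell\geq 2^\kappa$. Let $F$ be the induced subgraph. Our instance is $G(F,r)$ with shortest path distances and parameter $k$.

Suppose that $\phi$ is satisfiable. The number of surviving vertices of the clique is binomial with mean $2k$. By Chebyshev's inequality, it is at least $k$ with probability at least $1-2/k$. In that case $R^*\ge r+1$ by Lemma 12.

Suppose instead that $\phi$ has value at most $1-\varepsilon$. The expected number of copies of $K_{t,t}$ in $F$ is at most
$$2^{4N}\bigl(2^{-2\kappa}\cdot2k\bigr)^{2t}\le2^{4N-2\kappa t}\le2^{-2N}.$$
Moreover,
$$\frac{st\log s}{\kappa}=O\!\left(\frac{N^{3+c}\log N}{\ell^4}\right)=o(1).$$
So with probability at least $1-2^{-2N}$, Lemma 12 shows that there is no 1-packing of size $k$. In other words, no $k$ points have separation greater than 1.

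The instance has $n\le1+(r+1)\bigl((2N)^\ell+1\bigr)^s$ points. Therefore
$$\log n=O(s\ell\log N)\le N^{(3+5c)/4+o(1)}\le N,$$
and $c\log\log n<r+1$.

If $n<k$, reject. Otherwise run the approximation algorithm, and accept exactly when its solution has separation greater than 1. By the two cases above, this is correct with probability $1-o(1)$. The construction and the run together take time $2^{O(s\ell\log N)}\le2^{m^{(3+5c)/4+o(1)}}$. □
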